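# Regularized Evolution under ES Noise: Exact Speed and Optimal Tournament Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In ES-ENAS, an evolutionary controller ranks architectures using evaluations that Evolution Strategies (ES) have deliberately perturbed. We ask how fast such a controller can improve, and how large its tournaments should be. For $n$ workers, Gaussian mutation effects and noise level $\nu$, we prove that Regularized Evolution with tournaments of size $n^s$ has long-run speed $(V(s,\nu)+o(1))\sqrt{2\log n}$, with $V$ explicit. No selection rule that is monotone in the current scores beats the best tournament. As the noise grows, the best tournament size tends to $n^{1/3}$ and its speed decays as $\nu^{-1/3}$, against $\nu^{-1}$ for best-of-batch hill-climbing. The default size $\sqrt n$ retains a fraction $1/\sqrt2$ of the optimal speed in the worst case over $\nu$. The best noise-independent size is $n^{0.722\ldots}$, which retains about 85%.

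## 1 Introduction and Related Work

We study a controller that searches a combinatorial space $\mathcal M$ while a second optimizer trains shared weights $\theta\in\mathbb R^d$. In ES-ENAS (Song et al., 2021), each of $n$ workers evaluates $f(m,\theta+\sigma\mathbf g)$ for its own architecture $m$ and Gaussian perturbation $\mathbf g$. The controller reuses these values. The strongest controller on that paper's synthetic benchmarks is Regularized Evolution (Real et al., 2019), run with population $n$ and, as a guideline, tournament size $\sqrt n$.

The reuse is justified there by unbiasedness. A tournament, however, takes a maximum, and so it rewards a lucky perturbation as readily as a good architecture. The theorem of Song et al. concerns one noiseless step and does not cover this effect. **How much progress does the noise cost over many generations, and what tournament size minimizes the cost?**

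Noisy selection has long been studied in evolutionary computation. Beyer (1993) computed the progress of best-of-batch selection. Miller and Goldberg (1995) analyzed noisy tournaments under a normal approximation. Arnold and Beyer (2003) used moment approximations to explain why keeping several parents helps, and Dang and Lehre (2015) proved runtime bounds for noisy populations.

In probability, such populations are branching random walks with selection (Brunet and Derrida, 1997; Bérard and Gouéré, 2010). Cube-root speed laws are familiar from the physics of diffusive fitness waves (Cohen et al., 2005; Hallatschek, 2011).

The closest works are Mallein et al. (2025), on noisy truncation selection, and Desmarais et al. (2025), on Gibbs selection. They describe a large population by the logarithm of its density, and they identify a transition from selection of the fittest to selection of the luckiest. We borrow this logarithmic description. For exponential tails, Desmarais et al. prove that the limiting dynamics has a unique, locally stable traveling wave.

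To our knowledge, the following three results are new:

- the long-run speed of the finite Gaussian population, from any initial state;
- its optimality among all monotone selection rules;
- the optimal tournament exponents.

The first rests on a comparison principle in the hazard-rate order, which uses an exchange argument from total positivity (Karlin, 1968). The second rests on counting the relatives of a successful lineage.

## 2 Controller Model

**Preliminaries.** We take the local model $f(m,\theta)=F(m)+\langle c,\theta\rangle$. Each mutation changes $F$ by an independent $\mathcal N(0,\sigma_{mut}^2)$ amount, which idealizes a space so large that no mutation is tried twice. A worker returns
$$F(m)+\langle c,\theta\rangle+\sigma\|c\|\,\xi,\qquad \xi\sim\mathcal N(0,1).$$
The middle term is common to all workers and does not affect their ranking. Measuring $F$ in units of $\sigma_{mut}$ leaves one parameter, the noise level
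$$\nu=\sigma\|c\|/\sigma_{mut}>0.$$

### 2.1 Algorithm

Let $n$ be even. The population size equals the batch size, so aging replaces the whole population in each iteration.

> **Algorithm 1 (one generation).** Given values $X_{t,1},\dots,X_{t,n}$:
> 1. Record the scores $Y_{t,i}=X_{t,i}+\nu\xi_{t,i}$.
> 2. Choose weights $p_{t,i}\ge0$ that sum to one.
> 3. Each of $n$ children independently picks parent $i$ with probability $p_{t,i}$, and adds a fresh standard Gaussian mutation to the parent's value.

The $\xi_{t,i}$ are fresh standard Gaussians. They may be independent, or antithetic as in ES-ENAS, with the second half equal to minus the first.

### 2.2 Selection Rules

A rule is **monotone** if $p_{t,i}\ge p_{t,j}$ whenever $Y_{t,i}\ge Y_{t,j}$. Subject to this, the weights may depend on the whole history. Truncation, ranking and Boltzmann weights are all monotone.

**Regularized Evolution** samples $k$ individuals with replacement and picks the best-scoring one as the parent. The individual of rank $j$ therefore has weight
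$$\left(1-\tfrac{j-1}{n}\right)^k-\left(1-\tfrac jn\right)^k .$$

We measure progress by the lower and upper speeds
$$\underline v_n=\liminf_{t\to\infty}\frac{\min_iX_{t,i}}t,\qquad \overline v_n=\limsup_{t\to\infty}\frac{\max_iX_{t,i}}t,$$
and we write $\ell=\sqrt{2\log n}$.

## 3 Cost of Reusing Noisy Evaluations

The baseline is best-of-batch hill-climbing, which puts all weight on the top score. With independent noise, regressing value on score gives the classical speed $(1+o(1))\,\ell/\sqrt{1+\nu^2}$.

A population can do better, because a good value is inherited and a lucky score is not. To state by how much, define for $b\ge0$
$$\psi(b)=\sup_{w}\Big\{2w_0-\sum_{j\ge0}\Big[(w_j-w_{j+1})^2+\frac{w_j^2}{\nu^2}+\frac{2b\,w_j}{\nu}\Big]\Big\},\tag{1}$$
where $w$ ranges over finitely supported nonnegative sequences. Let
$$s_c=\frac{2}{1+\sqrt{1+4\nu^2}}.$$
All proofs are in Appendix A.

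**Theorem 1.** *Fix $\nu>0$ and $0<s<1$, and let $k=\lceil n^s\rceil$. There is a sequence $\varepsilon_n\to0$ such that, from any initial population, almost surely*
$$(V-\varepsilon_n)\,\ell\le\underline v_n\le\overline v_n\le(V+\varepsilon_n)\,\ell .$$
*Here $V=V(s,\nu)$ equals $\sqrt s$ if $s\le s_c$. If $s>s_c$, it is determined, together with a unique $b\in(0,\nu)$, by*
$$V^2(1+b^2)=s,\qquad V^2\psi(b)=1-s.\tag{2}$$

The function $\psi$ has a closed form. Define $\omega$ by $2\sinh(\omega/2)=1/\nu$, and put $c_j=\cosh((j+\frac12)\omega)$. For $0<b<\nu$, let $T$ be the largest integer with $b\sinh(T\omega)\le c_0$. Then
$$\psi(b)=\nu(1-b^2)\frac{\sinh T\omega}{c_T}-2\nu b\Big(1-\frac{c_0}{c_T}\Big)+b^2T.\tag{3}$$

For $s\le s_c$ the speed does not depend on $\nu$, so **the noise is free**. For the default $k=\sqrt n$, this holds exactly when $\nu\le\sqrt2$. The threshold $s_c$ is the steady-state Kalman gain of a standard random walk observed with noise variance $\nu^2$.

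Above the threshold, (2) has a simple interpretation. In each generation the leading lineage needs a mutation of size $V\ell$ and a noise variable of size $bV\ell$. Its $n^s$ children must pay for both, which gives the first equation. The lineage also sheds worse but luckier relatives, about $n^{V^2\psi(b)}$ of which compete for the $n^{1-s}$ parent slots. This gives the second.

## 4 Selection Ablations

The formula lets us answer three design questions:

1. Which tournament size is fastest?
2. Can a different selection rule do better?
3. What size should be used when $\nu$ is unknown?

### 4.1 Tournament Size

**Theorem 2.** *For each $\nu>0$, the function $V(\cdot,\nu)$ strictly increases up to a unique maximizer $s_*$ and then strictly decreases, with limit $1/\sqrt{1+\nu^2}$ as $s\to1$. The maximizer satisfies $\max\{s_c,\frac13\}<s_*<1$.*

*Write $V_*(\nu)=V(s_*,\nu)$. As $\nu\to\infty$, locally uniformly in $s\in(0,1)$,*
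$$V(s,\nu)\sim\Big(\frac{3(1-s)\sqrt s}{\nu}\Big)^{1/3}.$$
*Consequently $s_*\to\frac13$ and $V_*\sim\big(2/(\sqrt3\,\nu)\big)^{1/3}$.*

A tuned tournament thus beats hill-climbing at every positive noise level, by a factor of order $\nu^{2/3}$ when $\nu$ is large. If every weight contributes comparably to the gradient $c$, then $\nu\propto\sqrt d$. The two speed coefficients then scale as $d^{-1/6}$ and $d^{-1/2}$.

| $\nu$ | Hill-climbing | $k=\sqrt n$ | Best tournament | $s_*$ |
|---|---|---|---|---|
| $\to0$ | 1 | 0.707 | 1 | 1 |
| 1 | 0.707 | 0.707 | 0.866 | 0.833 |
| 2 | 0.447 | 0.696 | 0.749 | 0.706 |
| 10 | 0.100 | 0.473 | 0.473 | 0.480 |

*Table 1: Limiting speeds in units of $\ell$, evaluated from the formulas above.*

### 4.2 Rule Comparisons

**Theorem 3.** *Fix $\nu>0$. There is a sequence $\varepsilon_n\to0$ such that every monotone rule satisfies $\overline v_n\le(V_*(\nu)+\varepsilon_n)\,\ell$ almost surely.*

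No ranking curve, temperature schedule or adaptive tournament size can therefore improve on one fixed tournament to leading order.

The bound can be escaped by changing the scores. Averaging a fixed number $r$ of independent evaluations replaces $\nu$ by $\nu/\sqrt r$ and leaves $\ell$ asymptotically unchanged. At high noise this gains a factor $r^{1/6}$.

### 4.3 Unknown Noise

**Theorem 4.** *For every $0<s<1$,*
$$\inf_{\nu>0}\frac{V(s,\nu)}{V_*(\nu)}=\min\Big\{\sqrt s,\ \Big(\tfrac{3\sqrt3}{2}(1-s)\sqrt s\Big)^{1/3}\Big\}.$$
*This equals $1/\sqrt2$ at $s=\frac12$. Its maximum is $0.849\ldots$, attained at $s=3\sqrt3/(2+3\sqrt3)=0.722\ldots$*

The $\sqrt n$ guideline is thus safe at every noise level. As $\nu\to\infty$, it reaches about 97% of the optimum.

## 5 Conclusions, Limitations, and Broader Impact

**Conclusion:** We determined the leading-order speed of Regularized Evolution on noisy evaluations. A single tournament size is optimal among all monotone rules, and its exponent always exceeds $1/3$.

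**Limitations:** The landscape is additive, mutation effects are Gaussian, and generations are synchronous. The limits are taken in the order $t\to\infty$, then $n\to\infty$, and then, where stated, $\nu\to\infty$. We give no rate for $\varepsilon_n$ and report no simulations, so Table 1 should not be read as a prediction for a few hundred workers. Theorem 3 does not cover rules that reorder individuals using their relatives' scores.

**Broader Impact:** The model also describes other evolutionary searches with noisy scores, such as those that evaluate a policy by one rollout. In such searches, the results suggest spending effort on better scores once the tournament size is tuned.

# Appendix

## A Theory

### A.1 Properties of $\psi$

For a sequence $w$, write $\delta_j=w_j-w_{j+1}$ and $\Sigma=\sum_jw_j$.

**Lemma 1.** *The function $\psi$ is convex and continuous on $[0,\nu]$, with $\psi(0)=1/s_c-1$ and $\psi(\nu)=0$. For $0<b<\nu$, the supremum in (1) is attained and (3) holds. On this interval $\psi$ is continuously differentiable, with $\psi'(b)=-2\Sigma/\nu<0$ at the maximizer, and*
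$$b\,\psi(b)<-(1+b^2)\,\psi'(b),\tag{4}$$
$$\frac{\nu}{3b}-1-\frac{\nu}{4b^3}\le\psi(b)\le\frac\nu{3b}.\tag{5}$$

*Proof.* As a finite supremum of nonincreasing affine functions of $b$, $\psi$ is convex and continuous on $[0,\infty)$. Clearly $\psi(\nu)=0$. Varying $w_0$ alone shows that $\psi(b)>0$ for $b<\nu$.

*The maximizer.* Put $\gamma=b/\nu$ and $\delta_{-1}=1$. The objective is strictly concave in $w$, and stationarity in $w_j$ reads
$$\delta_{j-1}-\delta_j=\gamma+w_j/\nu^2.\tag{6}$$

For $b=0$, the square-summable solution is $w_j=e^{-j\omega}/(e^\omega-1)$. Its truncations give $\psi(0)=w_0=1/s_c-1$.

For $0<b<\nu$ we have $T\ge1$. Set $w_j=0$ for $j>T$, and
$$w_j=\nu\,\frac{b\,c_j+\sinh((T-j)\omega)}{c_T}-\nu b\qquad(0\le j\le T).$$
Then $w_T=0$. Since $2\cosh\omega-2=\nu^{-2}$, equation (6) holds for $0\le j<T$. The choice of $T$ gives
$$w_{T-1}=\frac{c_0-b\sinh T\omega}{c_T}\in[0,\gamma).$$
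Backward induction in (6) shows that all $w_j$ and $\delta_j$ are nonnegative. The partial derivatives of the objective at indices $j\ge T$ are nonpositive, because $w_{T-1}\le\gamma$. Hence $w$ is the maximizer, and
$$\psi(b)=w_0-\gamma\Sigma=\sum_{j\ge0}\delta_j^2+\nu^{-2}\sum_{j\ge0} w_j^2 .\tag{7}$$
Summing the hyperbolic series in the middle expression gives (3).

At a value of $b$ where $T$ jumps, both formulas satisfy the optimality conditions, so they agree. The subgradient $-2\Sigma/\nu$ is therefore continuous in $b$, and it is the derivative.

*Proof of (4).* Multiply (6) by $\delta_{j-1}+\delta_j=w_{j-1}-w_{j+1}$. This shows that
$$\delta_j^2-\gamma(w_j+w_{j+1})-w_jw_{j+1}/\nu^2$$
is constant for $0\le j<T$. At $j=T-1$ it equals $w_{T-1}(w_{T-1}-\gamma)\le0$. Summing over $j$ and using (7), we get
$$\psi(b)<2\gamma\Sigma+2w_0\Sigma/\nu^2.$$
Equation (6) also gives $\delta_j\le1$ and $\gamma T\le1$, so $w_0\le T\le\nu/b$. This yields (4).

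*Proof of (5).* Since $\Sigma=\sum_j(j+1)\delta_j$, the objective equals
$$\sum_{j\ge0}\big[2\delta_j(1-\gamma(j+1))-\delta_j^2\big]-\nu^{-2}\sum_{j\ge0}w_j^2 .$$
For $\delta_j\ge0$, the first sum is at most $\sum_{i\ge1}(1-\gamma i)_+^2$, which lies in $[\frac1{3\gamma}-1,\frac1{3\gamma}]$. Equality holds for $\delta_j=(1-\gamma(j+1))_+$. That choice has at most $1/\gamma$ nonzero terms $w_j$, each at most $1/(2\gamma)$. Both bounds follow. ∎

The ratio $(1+b^2)/(1+b^2+\psi(b))$ increases strictly and continuously from $s_c$ to $1$ on $[0,\nu]$. So (2) has a unique solution, and it satisfies
$$V^{-2}=1+b^2+\psi(b).\tag{8}$$
The right side is strictly convex in $b$. Its derivative is negative near $0$ and positive near $\nu$. It therefore has a unique minimizer $b_*\in(0,\nu)$, at which $\Sigma=\nu b_*$. This minimizer defines $s_*$ and $V_*$.

### A.2 Sampling Guarantees

In A.2–A.5 we fix a horizon $H$ and condition on the history up to the values of generation $0$. We shift these values so that their maximum is $0$. We also **divide all values, scores, mutations and noise variables by $\ell$**.

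A mutation or noise variable then exceeds $u$ with probability $n^{-u_+^2+o(1)}$, uniformly for bounded $u$. All $o(1)$ terms refer to $n\to\infty$ with $H$ fixed. They are uniform in the history and in the rule.

We use three pieces of notation:

- $\pi_t=\sum_ip_{t,i}\,\mathrm{Dirac}(X_{t,i})$ is the law of a parent drawn from generation $t$.
- $N_t(x,\tau)$ counts the members of generation $t$ with value at least $x$ and score at least $\tau$.
- $q_t(x,\tau)$ is the probability of that event for one child of a parent drawn from $\pi_{t-1}$.

Put $L=\lceil\log n\rceil$ and $\mathcal G=\{-\infty\}\cup\{j/L:j\in\mathbb Z,\ |j|\le L^2\}$. The following two events have probability $1-o(1)$.

**(G1)** Every mutation and noise variable up to generation $H$ has absolute value at most $2$.

**(G2)** For all $1\le t\le H$ and $(x,\tau)\in\mathcal G^2$, we have $N_t\le L^5nq_t$. Moreover $N_t\ge nq_t/4$ whenever $nq_t\ge L^5$.

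Event (G1) follows from a union bound. For (G2), apply Markov's inequality to $N_t$. Then apply Chebyshev's inequality to the count in the first half of the population, which is conditionally binomial. Each of the $O(HL^4)$ conditions fails with probability $O(L^{-5})$.

**Lemma 2.** *Let $k=\lceil n^s\rceil$, $t_0=\lceil2/s\rceil+1$ and $B=(2+4\nu)t_0$. With probability $1-o(1)$, all values in generation $t_0$ lie in $[-B,B]$.*

*Proof.* The upper bound follows from (G1).

Call a member of generation $t$ good if its value is at least $-(2+4\nu)t$. Let $A_t$ count the good members, so that $A_0\ge1$. On (G1), a tournament containing a good member produces a good child.

The number of such tournaments is binomial with mean at least $\frac12\min\{kA_t,n\}$. By Chebyshev's inequality, $A_{t+1}\ge\frac14\min\{kA_t,n\}$ with probability $1-o(1)$. Hence $A_{t_0-1}\ge n/4$. Every tournament of the next round then contains a good member, except with probability at most $n(3/4)^k$. ∎

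### A.3 The Limiting Recursion

A *profile* is a nondecreasing, left-continuous function $C:\mathbb R\to[0,\infty]$ that is zero near $-\infty$ and infinite near $+\infty$. It represents a tail $\pi[x,\infty)\approx n^{-C(x)}$. Define
$$M(y)=\min_p\{C(p)+(y-p)_+^2\},\qquad Q(x,\tau)=\min_{y\ge x}\{M(y)+(\tau-y)_+^2/\nu^2\}.$$
Both functions are finite, continuous and nondecreasing. The function
$$Q(-\infty,\tau)=\min_p\{C(p)+(\tau-p)_+^2/(1+\nu^2)\}$$
runs from $0$ to $\infty$. Call $\tau$ a *threshold* if $Q(-\infty,\tau)=s$, and set $S(x)=Q(x,\tau)$.

The function $S$ does not depend on the choice of threshold. To see this, suppose that $\tau'<\tau$ are both thresholds. A minimizer $p$ for $Q(-\infty,\tau)$ must satisfy $p\ge\tau$, since otherwise the value at $\tau'$ would be smaller. Hence $C(p)=s$, and $Q(x,\tau)=Q(x,\tau')=s$ for $x\le\tau$. For $x>\tau$, neither expression has a selection penalty, so they agree there too.

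A profile $C'$ is a *successor* of $C$ if
$$C'\ge S-s,\qquad C'=S-s\ \text{ where }S<1,\qquad C'=\infty\ \text{ where }S>1.$$

**Lemma 3.** *Let $k=\lceil n^s\rceil$. Consider any sequence of outcomes, with $n\to\infty$, that satisfy (G1), (G2) and the conclusion of Lemma 2. Along a subsequence, $-\log_n\pi_t[x,\infty)$ converges in $[0,\infty]$ for all rational $x$ and all $t_0\le t\le H$. The left-continuous versions $C_t$ of the limits are profiles, and $C_{t+1}$ is a successor of $C_t$.*

*Proof.* A diagonal argument gives the subsequence. The supports of the $\pi_t$ are uniformly bounded, so the limits are profiles.

Form $Q$ from $C_t$. We claim that
$$q_{t+1}(x,\tau)=n^{-Q(x,\tau)+o(1)}.\tag{9}$$

For the lower bound, fix a rational $p$ and a real $y\ge x$. It suffices that the parent be at least $p$, the mutation at least $y-p$, and the noise variable at least $(\tau-y)/\nu$. These events are independent. Now optimize over $p$ and $y$, approaching the optimal $p$ from the left.

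For the upper bound, discard mutations of absolute value above a large constant $R$, which have probability $n^{-R^2+o(1)}$. Cover the remaining parent and mutation values by finitely many cells $[p,p+\eta)\times[u,u+\eta)$, with $p$ rational. A cell contributes only if $y=p+u+2\eta\ge x$. Its contribution is then at most
$$n^{-C_t(p)-u_+^2-(\tau-y)_+^2/\nu^2+o(1)}\le n^{-Q(x,\tau)+O(\eta)+o(1)},$$
and it is superpolynomially small if $C_t(p)=\infty$. Letting $\eta\to0$ proves (9).

By monotonicity and continuity, we may round $(x,\tau)$ to the grid and apply (G2). Thus $N_{t+1}(x,\tau)\le n^{1-Q+o(1)}$, with equality if $Q<1$. If $Q>1$, the count is eventually zero.

Choose $\tau_1$ below all thresholds and $\tau_2$ above them. For some $\eta>0$, at least $n^{1-s+\eta}$ scores reach $\tau_1$, and at most $n^{1-s-\eta}$ reach $\tau_2$. Tournament weights have three elementary properties:

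- every rank has weight at most $k/n$;
- each rank up to $n/k$ has weight at least $k/(en)$;
- the ranks beyond $J$ have total weight at most $e^{-kJ/n}$.

Consequently,
$$\frac{k}{en}N_{t+1}(x,\tau_2)\le\pi_{t+1}[x,\infty)\le\frac knN_{t+1}(x,\tau_1)+e^{-n^\eta}.$$
Take logarithms and let $n\to\infty$. Then let $\tau_1$ and $\tau_2$ approach the set of thresholds. This gives the three successor conditions at rational $x$, and left-continuity extends them to all $x$. ∎

### A.4 Tournament Guarantees

We first construct a traveling wave for the recursion.

**Lemma 4.** *There are a profile $W$ and a number $\bar w>0$ such that $W=0$ on $(-\infty,-\bar w]$, $W=\infty$ on $(0,\infty)$, and the unique successor of $W$ is $W(\cdot-V)$. The function $S$ formed from $W$ satisfies $S<1$ on $(-\infty,V)$, $S(V)=1$, and $S>1$ on $(V,\infty)$.*

*Proof.* For a real parameter $a$, put $\varphi(w)=\big((a+w)_+^2-a_+^2\big)/\nu^2$. For $w\ge0$ define
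$$U(w)=\inf\sum_{j\ge0}\big[(w_j-w_{j+1})^2+\varphi(w_j)\big],$$
where the infimum is over finitely supported nonnegative sequences with $w_0=w$. Then $U$ is convex and continuous, $U(0)=0$, and
$$U(w)=\varphi(w)+\min_{w'\ge0}\{(w-w')^2+U(w')\}.\tag{10}$$
Use (10) to extend $U$ to a convex function on $\mathbb R$, and let $h(w)=2Vw-U(w)$. We choose $a$ so that
$$V^2+a_+^2/\nu^2=s,\qquad\max_{w\ge0}h(w)=1-s.\tag{11}$$
The maximum is attained, because $U\ge\varphi$ grows quadratically.

If $s>s_c$, take $a=\nu bV$. Rescaling $w$ by $V$ turns (11) into (2).

If $s\le s_c$, then $V=\sqrt s$. For $a\le0$ we claim that
$$\max_{w\ge0}h=s\psi(0)+2\sqrt s\,|a|.$$
For the upper bound, replace $w_j$ by $(w_j+a)_+$. For the lower bound, raise a sequence for the case $a=0$ by $|a|$, and then bring it down to zero in arbitrarily small steps. Since $s\psi(0)\le1-s$, some $a\le0$ satisfies (11).

Let $\bar w$ be the smallest nonnegative maximizer of $h$. Since $h(0)=0$, we have $\bar w>0$. By concavity, $\bar w$ is a global maximizer and $h$ is strictly increasing on $(-\infty,\bar w]$. Define
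$$W(x)=1-s-\max_{0\le w\le-x}h(w)\quad(x\le0),\qquad W(x)=\infty\quad(x>0).$$

Take $\tau=V+a$. Then
$$Q(x,\tau)=\min_{p\le0,\ y\ge x}\big\{1-s-h(-p)+(y-p)^2+(\tau-y)_+^2/\nu^2\big\}.$$
Indeed, the right side is clearly an upper bound. Conversely, in the definition of $Q$ we may raise $p$ until $W(p)=1-s-h(-p)$, and then replace $y$ by $\max\{y,p\}$. Neither change increases the cost.

Substitute $p=-w'$ and $y=V-w$. By (11), the expression in braces becomes
$$1-2Vw+\varphi(w)+(w-w')^2+U(w').$$
Equation (10) now gives
$$Q(x,\tau)=1-\max_{w\le V-x}h(w).$$
So $\tau$ is a threshold, $S$ has the stated properties, and $S(x)-s=W(x-V)$ for $x\le V$. Left-continuity fixes the value of a successor at $x=V$. ∎

Next, write $C\preceq D$ if
$$D(x)+C(y)\le C(x)+D(y)\qquad\text{for all }y\le x.$$
For finite functions, this says that $D-C$ is nonincreasing. For profiles, letting $y\to-\infty$ shows that it implies $D\le C$.

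**Lemma 5.** *Let $C\preceq D$ be profiles with successors $C'$ and $D'$. If $C$ or $D$ is a translate of $W$, then $C'\preceq D'$.*

*Proof.* We first show that infimal convolution with a convex function $\kappa$, possibly taking the value $\infty$, preserves the order. Fix $y\le x$ and consider
$$C(p)+\kappa(x-p)+D(q)+\kappa(y-q).$$
If $p\ge q$, the order lets us exchange $C$ and $D$ without increasing this sum. If $p<q$, convexity lets us exchange $x$ and $y$. In both cases the sum is at least $(D\,\square\,\kappa)(x)+(C\,\square\,\kappa)(y)$. Taking the infimum over $p$ and $q$ proves the claim.

With $\kappa(u)=u_+^2$, we find that $M_D-M_C$ is nonincreasing. Since $D\le C$, the largest thresholds satisfy $\tau_D\ge\tau_C$. Hence $(\tau_D-y)_+^2-(\tau_C-y)_+^2$ is also nonincreasing in $y$.

The operation $\min_{y\ge x}$ is infimal convolution with the convex indicator of $(-\infty,0]$. Therefore $S_D-S_C$ is nonincreasing. It vanishes near $-\infty$, so $S_D\le S_C$.

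It remains to check the cutoff at level $1$. Fix $y<x$. We may assume $C'(x)<\infty$, so that $S_C(x)\le1$.

*Case 1: $C$ is a translate of $W$.* If $S_C(x)<1$, then $C'=S_C-s$ and $D'=S_D-s$ at both $x$ and $y$, and the inequality follows. The single point with $S_C(x)=1$ follows by left-continuity.

*Case 2: $D$ is a translate of $W$.* Then $D'=S_D-s$ at both points. If $S_C(y)<1$, use $C'(y)=S_C(y)-s$ and $C'(x)\ge S_C(x)-s$. Otherwise $S_C(y)=S_C(x)=1$, which forces $S_D(y)=S_D(x)$. The inequality then reduces to $C'(y)\le C'(x)$. ∎

**Lemma 6.** *Let $k=\lceil n^s\rceil$. There is a constant $K=K(s,\nu)$ such that, for each fixed $H>2t_0$, with probability $1-o(1)$ every value in generation $H$ lies in $[VH-K,VH+K]$.*

*Proof.* Assume (G1), (G2), and the conclusion of Lemma 2 started at generations $0$ and $H-t_0$. Together these have probability $1-o(1)$. We show that, for large $n$, every such outcome satisfies the claim with $K=2B+\bar w+2t_0+2$.

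Otherwise, apply Lemma 3 to a sequence of counterexamples. The profile $C_{t_0}$ is zero on $(-\infty,-B]$ and infinite on $(B,\infty)$. Directly from the definition of the order,
$$W(\cdot+B)\preceq C_{t_0}\preceq W(\cdot-B-\bar w).$$
By Lemmas 4 and 5, the same bounds hold for $C_t$ after translating both waves by $V(t-t_0)$.

For the lower bound, $C_{H-t_0}$ vanishes up to $V(H-2t_0)-B-\bar w$. Some member of generation $H-t_0$ therefore reaches this value, up to $o(1)$. By Lemma 2, every member of generation $H$ is at most $B$ lower. Since $V\le1$, all values exceed $VH-K$.

For the upper bound, $C_{H-1}$ is infinite beyond $x=VH+B+\bar w$. So $Q(x+2,-\infty)\ge4$. By (9) and (G2), no member of generation $H$ reaches $x+2$. This is a contradiction. ∎

### A.5 Guarantees for Monotone Rules

**Lemma 7.** *There is a constant $K=K(\nu)$ such that, for each sufficiently large fixed $H$ and every monotone rule, with probability $1-o(1)$ all values in generation $H$ are at most $V_*H+K$.*

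*Proof.* Assume (G1) and (G2). Consider a member of generation $H$ with nonnegative value. Along its ancestral line, denote the values by $r_t$, the mutations by $u_t=r_t-r_{t-1}$, and the noise variables by $e_t$. Write the selection weights as $n^{\lambda_t-1}$, so that $\lambda_t\le1$. By (G1), $|r_t|\le2H$.

*Step 1: the lineage must pay for its mutations and its luck.* For a fresh mutation $u$ and noise variable $e$, the quantity $L^{-1}n^{(1-1/L)(u^2+e^2)}$ has mean one. An individual of weight $n^{\lambda-1}$ has $n^\lambda$ children in expectation. Hence the sum, over all members of generation $H$, of
$$\prod_{t=1}^HL^{-1}\,n^{(1-1/L)(u_t^2+e_t^2)-\lambda_{t-1}}$$
has expectation at most $n$. With probability at least $1-1/n$, every term is at most $n^2$. Using (G1), every lineage then satisfies
$$\sum_{t=0}^{H-1}\lambda_t\ge\sum_{t=1}^H(u_t^2+e_t^2)-2-o(1).\tag{12}$$

*Step 2: the lineage has many relatives that score at least as well.* Let $w$ be $V_*$ times the maximizer of (1) at $b_*$. It vanishes from index $T$ on, and we take $H>T$. For $t<H$, define $\Delta_{t,j}$ by
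$$\pi_t[r_t-w_j,\infty)=n^{\lambda_t-1+\Delta_{t,j}}.$$
The ancestor itself is counted, so $\Delta_{t,j}\ge0$. The total weight is one, so $\lambda_t+\Delta_{t,0}\le1$.

For $j<T$, a child in generation $t\ge1$ has value at least $r_t-w_j$, and score at least that of the ancestor, provided that:

- its parent has value at least $r_{t-1}-w_{j+1}$;
- its mutation is at least $u_t-\delta_j$;
- its noise variable is at least $e_t+w_j/\nu$.

Round the required value and score up to $\mathcal G$, which changes the exponents by $o(1)$. The number of children meeting the unrounded requirements is at least one, because the ancestor does. By (G2), it is therefore at least $nq_t/(4L^5)$. By monotonicity, each such child has weight at least $n^{\lambda_t-1}$. Thus
$$\Delta_{t,j}\ge\Delta_{t-1,j+1}+\lambda_{t-1}-(u_t-\delta_j)^2-(e_t+w_j/\nu)^2-o(1).$$
Iterating gives, for $T\le t<H$,
$$1\ge\lambda_t+\sum_{j=0}^{T-1}\big[\lambda_{t-j-1}-(u_{t-j}-\delta_j)^2-(e_{t-j}+w_j/\nu)^2\big]-o(1).$$

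*Step 3: averaging.* Sum this inequality over $t$. Each of the $T+1$ sums of $\lambda$'s omits $T$ terms of the full sum, and each omitted term is at most one. Extend the sums of squares to all $1\le t\le H$, and apply (12). With $K_0=(T+1)(T+2)$, we obtain
$$H+K_0+o(1)\ge\sum_{t=1}^H\Big[u_t^2+2w_0u_t+e_t^2-\frac{2\Sigma}\nu e_t-\sum_{j\ge0}\Big(\delta_j^2+\frac{w_j^2}{\nu^2}\Big)\Big].$$

Here $\Sigma=\nu b_*V_*$, so $e_t^2-2\Sigma e_t/\nu\ge-b_*^2V_*^2$. Also $u_t^2\ge2V_*u_t-V_*^2$. By (1) and (8), each bracket is therefore at least
$$2(V_*+w_0)(u_t-V_*)+V_*^2\big(1+b_*^2+\psi(b_*)\big)=2(V_*+w_0)(u_t-V_*)+1.$$
Since $r_0\le0$, we conclude that
$$r_H\le V_*H+\frac{K_0+o(1)}{2(V_*+w_0)}.\qquad∎$$

### A.6 Assembling the Proofs

**Proof of Theorems 1 and 3.** Return to unscaled units. Let $m_t$ be the smallest value in generation $t$, and let $\Gamma_t$ be the largest absolute mutation in that generation. Then $m_t\ge m_{t-1}-\Gamma_t$ and $\mathbb E\Gamma_t^2=O(\ell^2)$.

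Fix $H$ and define
$$D_j=\min\{m_{(j+1)H}-m_{jH},\ (VH-K)\ell\}.$$
Condition on the history up to the values of generation $jH$. The second moment of $D_j$ is then $O_H(\ell^2)$. By Lemma 6, $D_j=(VH-K)\ell$ with probability $1-o(1)$. The Cauchy–Schwarz inequality shows that its conditional mean is at least $(VH-K-o(1))\ell$, uniformly in the history.

The strong law for martingale differences with bounded variances now gives
$$\underline v_n\ge\big(V-K/H-o(1)\big)\ell\qquad\text{almost surely.}$$
Times between multiples of $H$ do not matter, because $\Gamma_t/t\to0$ almost surely.

The same argument applies to the largest value, which rises by at most $\Gamma_t$ in generation $t$. With Lemma 6 it gives $\overline v_n\le(V+K/H+o(1))\ell$ for tournaments. With Lemma 7 it gives $\overline v_n\le(V_*+K/H+o(1))\ell$ for every monotone rule. Since $H$ can be arbitrarily large, both theorems follow. ∎

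**Proof of Theorem 2.** Unimodality, the limit as $s\to1$, and $s_c<s_*<1$ follow from (8) and the remarks after it. At $b_*$ we have $\psi'(b_*)=-2b_*$. So (4) gives $\psi(b_*)<2(1+b_*^2)$, which is the statement $s_*>\frac13$.

Let $\nu\to\infty$ with $s$ in a compact subset of $(0,1)$. Eventually $s>s_c$, and (2) gives
$$\psi(b)=(1+b^2)\frac{1-s}{s}.$$
By (5), $\psi(b_0)\to\infty$ for each fixed $b_0\ge1$. Since $\psi$ is decreasing, it follows that $b\to\infty$, and hence $\psi(b)\to\infty$. Then (5) gives $\psi(b)\sim\nu/(3b)$. Therefore
$$b^3\sim\frac{\nu s}{3(1-s)},\qquad V\sim\frac{\sqrt s}{b}\sim\Big(\frac{3(1-s)\sqrt s}{\nu}\Big)^{1/3}.$$
The function $(1-s)\sqrt s$ has its unique maximum $2/(3\sqrt3)$ at $s=\frac13$. Unimodality and local uniformity give the limits of $s_*$ and $V_*$. ∎

**Proof of Theorem 4.** The ratio $V^2/s$ equals $1$ for $s\le s_c$ and $1/(1+b^2)$ afterwards, so it is nonincreasing in $s$. For $s\le s_*$, this gives
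$$V(s,\nu)/V_*\ge\sqrt{s/s_*}\ge\sqrt s.$$

For $s>s_c$, equation (2) gives
$$\frac{V^3}{(1-s)\sqrt s}=\frac1{\psi(b)\sqrt{1+b^2}},$$
and the right side is increasing in $b$ by (4). For $s\ge s_*$, we therefore have
$$\frac{V(s,\nu)^3}{V_*^3}\ge\frac{(1-s)\sqrt s}{(1-s_*)\sqrt{s_*}}\ge\frac{3\sqrt3}2(1-s)\sqrt s.$$

The first bound is approached as $\nu\to0$, since then $s_c\to1$ and $V_*\to1$. The second is approached as $\nu\to\infty$, by Theorem 2. This proves the formula for the infimum.

The two bounds cross at $s=3\sqrt3/(2+3\sqrt3)$. To the left of this point the minimum is $\sqrt s$, which increases. To the right it is the second bound, which decreases. ∎
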